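\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The Time to Stabilize an Unknown Wireless Network in the SINR Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ wireless links with independent Bernoulli packet arrivals under physical (SINR) interference. The links share a clock, receive acknowledgments and sense whether the channel is busy, but know nothing about the network. We give a distributed algorithm of efficiency $1$ for every fixed power assignment and arbitrary gains. At load $1-\eps$, every queue has expected length at most $8/\eps$ after $n^{O(\eps^{-1}\log(2/\eps))}$ slots. This bound counts slots only: local computation is unrestricted. The order of the exponent is optimal for arbitrary gains, and an exponent of $\Omega(1/\eps)$ is necessary even for uniform power in a metric space.
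\end{abstract}

\maketitle

\section{Introduction}

This paper is about keeping queues short in a wireless network whose links must find out for themselves how they interfere. Packets arrive at random at the sender of each link. A transmission gets through if its signal is strong enough compared with the noise and the sum of all other signals. This is the SINR, or \emph{physical}, model of interference.

Tassiulas and Ephremides \cite{TE92} determined the arrival rates at which a scheduler with full knowledge can keep the queues bounded. The fraction of this region that an algorithm can handle is its \emph{efficiency}. \'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} gave a distributed algorithm of efficiency $\Omega(1/\log^2 n)$ for $n$ links in a metric space with a length-monotone, sub-linear power assignment. It uses a common clock, acknowledgments and carrier sensing.

A high efficiency means little unless one also bounds the time it takes to set in. With the same primitives, the links could try out all $2^n$ sets of transmitters and then schedule optimally, while an exponential backlog builds up. Algorithms of efficiency $1$ are also known when links can measure interference \cite{CP}, but to our knowledge they come with no polynomial bound on convergence time or queue length. So we ask: for how many slots must the queues be long, when the load is a $1-\eps$ fraction of the maximum?

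We show that $n^{\Theta(\eps^{-1}\log(1/\eps))}$ slots are sufficient, and for arbitrary gains necessary, when $\eps$ is small, arrivals are Bernoulli and local computation is free. After that time, our algorithm keeps every expected queue length below $8/\eps$, regardless of the size of the network. It needs no assumption on the geometry or on the fixed powers. Carrier sensing serves only to pass control bits, and a weak connectivity condition can replace it.

The main difficulty is that interference accumulates, and an acknowledgment reveals only whether a sum exceeded a threshold. Exponentially many trials may be needed to learn exactly which sets of links are feasible. We prove that, for fixed $\eps$, polynomially many trials produce a model of the network that is correct \emph{up to random thinning}. That is, if a link succeeds in either the model or the real network, then it very likely succeeds in both once each other transmitter is silenced with probability about $\eps$.

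The algorithm is much heavier than that of \cite{AHM}. Its links coordinate across the whole network, and $O(\log t)$ times in the first $t$ slots they solve a linear program of exponential size. For general networks, polynomial queues and polynomial computation are incompatible under standard complexity assumptions \cite{STT}. We make no claim about what is possible in metric spaces when both must be polynomial.

Section \ref{sec:model} defines the model, and Section \ref{sec:results} states the results and compares them with earlier work. The algorithm and its analysis are in Section \ref{sec:main}. Section \ref{sec:lower} contains the lower bounds.

\section{Model and Preliminaries}
\label{sec:model}

\subsubsection*{The SINR Model}
A network is a set $L$ of $n\ge2$ links. Link $v$ has a sender $s_v$ and a receiver $r_v$. When $u$ transmits, $r_v$ receives power $g_{uv}\ge 0$. If the set $S\ni v$ transmits in a slot, then $v$ \emph{succeeds} exactly when
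\begin{equation}
\label{eq:sinr}
\sum_{u\in S\setminus\{v\}} g_{uv}\ \le\ g_{vv}/\beta-N\ ,
\end{equation}
where $N\ge0$ is the noise and $\beta\ge1$ the required SINR. A set is \emph{feasible} if all its links succeed when it transmits. We assume that every single link is feasible.

In a \emph{metric} network, $g_{uv}=P_u/d(s_u,r_v)^\alpha$ for a metric $d$, an exponent $\alpha>0$ and fixed powers $P_u$. The power is \emph{uniform} if all $P_u$ are equal. Unless we say otherwise, the $g_{uv}$ are arbitrary.

\begin{defn}
A \textbf{rule} $(w,c)$ on a finite set $E$ consists of weights $w_e\ge0$ and a real number $c$. A set $A\subseteq E$ is \textbf{light} if $w(A)=\sum_{e\in A}w_e\le c$, and \textbf{heavy} otherwise. The rule is \textbf{strict} if all weights are positive and no set has $w(A)=c$. Two rules \textbf{agree} on $A$ if $A$ is light for both or heavy for both.
\end{defn}

By Eqn.~\ref{eq:sinr}, each link $v$ has a \emph{true rule} on $L\setminus\{v\}$. Ties $w(A)=c$ can always be removed, without changing the light sets, by raising $c$ slightly.

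\subsubsection*{Feedback}
The links know the number $t=1,2,\ldots$ of the current slot and have private random bits. They have no identifiers and know no parameter of the network, not even $n$. A link that transmits, possibly a dummy packet, learns whether it succeeded. A silent link may have a carrier sense, which never reports ``busy'' in a slot where nobody transmits. Sensing is \emph{perfect} if every link reports ``busy'' whenever somebody transmits, as assumed in \cite{AHM}. We need less.

\begin{defn}
A set $I$ of links \textbf{alerts} a link $v\notin I$ if $v$ senses a busy channel whenever exactly $I$ transmits, or if $I$ is heavy for the true rule of $v$. The network is \textbf{connected} if every nonempty $I\subsetneq L$ alerts some link.
\end{defn}

With perfect sensing, every network is connected. It is also enough that sensing among neighbors forms a strongly connected graph or, with no sensing at all, that pairwise conflicts do.

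\subsubsection*{Stability of Stochastic Processes}
At the start of each slot a packet arrives at link $v$ with probability $\lambda_v$, independently over links and slots. Queues start empty, and $Q_v(t)$ is the length of the queue of $v$ at the end of slot $t$. The network is \emph{stable} if $\sup_t\Ex\, Q_v(t)<\infty$ for all $v$.

The \emph{throughput region} $\Lambda$ is the convex hull of the indicator vectors of the feasible sets. No algorithm is stable for $\lambda\notin\Lambda$ \cite{TE92}. The \emph{efficiency} of an algorithm on a class of networks is the supremum of all $\gamma$ such that it keeps each of them stable for every $\lambda\in\gamma\Lambda$.

\section{Results and related work}
\label{sec:results}

We prove the following two theorems.

\begin{theorem}
\label{th:main}
There is a distributed algorithm, with unrestricted local computation, that has the following property. For every connected network, every $0<\eps<1$ and every $\lambda\in(1-\eps)\Lambda$,
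\[
\Ex\, Q_v(t)\le 8/\eps\qquad\text{for all links $v$ and all } t\ge T_0=n^{O(\eps^{-1}\log(2/\eps))}\ .
\]
The algorithm is not given $n$, $\eps$ or $\lambda$, and the constant in the exponent is absolute.
\end{theorem}

Since $Q_v(t)\le t$, the expected queues are polynomial in $n$ at all times, for each fixed $\eps$. In particular, with perfect sensing the efficiency is $1$ on all networks.

\begin{theorem}
\label{th:lower}
There is a constant $c>0$ such that the following holds for all sufficiently small $\eps$ and infinitely many $n$. Consider any algorithm, even a centralized one that knows $n$, $\eps$ and $\lambda$, that learns about interference only through acknowledgments and perfect sensing.
\begin{enumerate}
\item[(a)] For all $\alpha>0$ and $\beta\ge1$, there are a metric network with uniform power, $\lambda\in(1-\eps)\Lambda$, a link $v$ and a slot $t$ with $\Ex\, Q_v(t)\ge n^{c/\eps}$.
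\item[(b)] With arbitrary gains, the same holds with $\Ex\, Q_v(t)\ge n^{c\,\eps^{-1}\log(1/\eps)}$.
\end{enumerate}
\end{theorem}

These are also lower bounds on $t$, and hence on the time $T_0$ in Thm.~\ref{th:main}.

The $\Omega(1/\log^2n)$ bound of \cite{AHM} was obtained at about the same time by Kesselheim \cite{K12}, who also gets constant efficiency for linear power. Both build on \cite{KV10}. Halld\'orsson, Holzer, Mitra and Wattenhofer \cite{HHMW} saved a logarithmic factor for powers proportional to $d(s_v,r_v)^{\tau\alpha}$ with $0<\tau\le1$, when signals are well above the noise. These algorithms need little computation and give polylogarithmic packet delays. We bound queue lengths instead, and a packet on a link with little traffic may wait longer.

Adaptive CSMA has efficiency $1$ on conflict graphs \cite{JW} and has been carried over to the SINR model (see \cite{SGJ}). The closest result to ours is that of Chaporkar and Proutiere \cite{CP}. They reach efficiency $1$ in the SINR model with simple local updates, using measured interference levels. The new point in Thm.~\ref{th:main} is thus the polynomial bound on $T_0$, obtained from one-bit feedback, together with a queue bound that is independent of $n$.

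The transient cost of learning has been studied for queues with unknown service rates \cite{SSM,FLW}. There the sets that may be served together are known, whereas here they are what must be learned. Learning a rule from trials is learning a halfspace from membership queries. With integer weights up to $W$, exact learning takes $n^{\Theta(W)}$ queries \cite{AABRS,AAB}. Optimization under unknown knapsack constraints is considered in \cite{MCLC}.

Several of our tools are borrowed. The cutting-plane search for a halfspace is due to Maass and Tur\'an \cite{MT}, and checking a hypothesis on a small set of examples that pins it down is a standard idea in query learning \cite{Heg}. We enumerate the largest items as in \cite{Sahni} and group the others as in \cite{FL}. Signaling by deliberate collisions is used in \cite{BP}, and sampling schedules from a fixed distribution is classical.

\section{Main Algorithm}
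\label{sec:main}

Slot $t$ is a \emph{control slot} if $t$ is a perfect square, and a \emph{data slot} otherwise. \emph{Epoch} $j$ consists of the slots in $[2^j,2^{j+1})$. It is divided into \emph{periods} of length $H$, where
\[
H=H_j=16^{\lfloor j/48\rfloor}\ ,\qquad \kappa=\kappa_j=H^{-1/4}\ .
\]
Note that $H^{12}\le2^j<(16H)^{12}$, so a period contains at most one control slot.

In the control slots of epoch $j-1$, the links run \alg{Prepare}$(j)$ from scratch. It produces a \emph{table} of sets $S_0,\ldots,S_{H-1}\subseteq L$. In a data slot $t$ of epoch $j$, the links of $S_{t\bmod H}$ that have a packet transmit. A link that did not complete the preparation in time stays silent in these data slots.

We first describe \alg{Prepare} as if a single controller ran it. The controller can \emph{probe} a pair $(v,A)$ by letting $A\cup\{v\}$ transmit, which tells it whether $A$ is light for the true rule of $v$. From the probes it forms a \emph{learned rule} for each link.

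For a distribution $\pi$ on subsets of $L$, let $\mu_v(\pi)$ be the probability, for $S\sim\pi$, that $v\in S$ and $S\setminus\{v\}$ is light for the true rule of $v$. Define $\hat\mu_v(\pi)$ in the same way with the learned rule. Let $\pi^p$ be the distribution obtained by drawing $S\sim\pi$ and deleting each element independently with probability $p$. The constant $c_0\ge1$ below comes from Lemma \ref{lem:learn}.

\begin{algorithm}
\caption{Prepare($j$)}
\begin{algorithmic}[1]
\STATE Let $m$ be the largest integer with $n^{c_0m}\le H$. Stop if $m<3000$.
\STATE $p\leftarrow\lceil16\ln m\rceil/m$
\STATE Learn a rule for each link, using Lemma \ref{lem:learn}.
\STATE $\hat\lambda_v\leftarrow 2\kappa+{}$(the fraction of the slots before epoch $j-1$ with an arrival at $v$)
\STATE Find $\pi$ and $z$ that maximize $z$ subject to $\hat\mu_v(\pi)\ge z\hat\lambda_v$ for all $v$.
\STATE Draw $S_0,\ldots,S_{H-1}$ independently from $\pi^p$.
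\end{algorithmic}
\end{algorithm}

The analysis rests on two lemmas, proved in Sections \ref{sec:learn} and \ref{sec:distr}.

\begin{lemma}
\label{lem:learn}
Let $m\ge3000$ and $p=\lceil16\ln m\rceil/m$. With at most $n^{c_0m}$ probes one can deterministically find learned rules such that, for every distribution $\pi$ and every link $v$,
\[
\mu_v(\pi^p)\ge(1-p)^2\hat\mu_v(\pi)\qquad\text{and}\qquad \hat\mu_v(\pi^p)\ge(1-p)^2\mu_v(\pi)\ .
\]
\end{lemma}

\begin{lemma}
\label{lem:distr}
If $H_j\ge n^{3000}$, the links of a connected network can simulate \alg{Prepare}$(j)$ in the control slots of epoch $j-1$. The simulation fails with probability at most $2H^4e^{-H/3}$.
\end{lemma}

\subsection{The learning algorithm}
\label{sec:learn}

We show that every hypothesis has a short list of tests, such that any rule that passes them is close to the hypothesis. We begin with the case where all weights are small.

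\begin{lemma}
\label{lem:small}
Let $m\ge4$, and let $(w,c)$ be a strict rule on a set $G$ of at most $n$ elements, with all weights at most $\delta$. There is a family of $n^{O(m)}$ \emph{tests} (subsets of $G$) such that every rule $(a,b)$ that agrees with $(w,c)$ on the tests also agrees with it on every $A$ with
\[
|w(A)-c|>\eta:=14\delta+8|c|/m\ .
\]
\end{lemma}

\begin{proof}
Let $W=w(G)$. If $c<0$ or $c>W$, the tests $\emptyset$ and $G$ suffice. So let $0<c<W$. We may assume $W\ge\delta$, since otherwise no set $A$ qualifies.

We may also assume $c\le W/2$. Indeed, once ties are removed, $A$ is light for $(a,a(G)-b)$ exactly when $G\setminus A$ is heavy for $(a,b)$, and likewise for $w$. So if $c>W/2$, we use the complements of the tests for $(w,W-c)$, whose value of $\eta$ is smaller.

Order $G$ by nondecreasing $w$. Prefixes and intervals refer to this order, and ``weight'' means $w$-weight. Let $R$ be the shortest prefix with $w(R)\ge\delta$, so that $w(R)<2\delta$. Let $\rho$ be the largest weight in $R$, and let $G'=G\setminus R$. Call a subset of $G'$ \emph{simple} if it has at most $m$ elements or is a union of at most two intervals. We test all prefixes of $G$ and all simple sets. We also use the two tests of the following claim for every pair $X,Y$ to which it applies. That makes $n^{O(m)}$ tests in all.

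\begin{claim}
\label{cl:compare}
Let $X,Y$ be simple, with $w(X)\le c$ and $w(Y)\ge w(X)+\rho$. There are two tests such that agreement on them implies $a(X)<a(Y)$.
\end{claim}
\begin{proof}
Let $X'=X\setminus Y$ and $Y'=Y\setminus X$. Start with $B=\emptyset$ and scan $G\setminus(X'\cup Y')$, leaving $R$ for last. Add an element to $B$ whenever $w(B\cup X')$ stays at most $c$. We check that $w(B\cup Y')>c$ at the end.

If an element of $R$ is rejected, then $w(B\cup X')>c-\rho$, which is enough. If an element outside $R$ is rejected, the remaining room is less than $\delta\le w(R)$, so an element of $R$ is rejected as well. If nothing is rejected, then $w(B\cup Y')=W-w(X')\ge W-c\ge c$, and there are no ties.

Agreement on $B\cup X'$ and $B\cup Y'$ now gives $a(B)+a(X')\le b<a(B)+a(Y')$.
\end{proof}

Next we match an arbitrary set with an interval. Let $F$ be a suffix of $G'$ and $A'\subseteq F$. Cut $A'$, in order, into groups $Y_1,\ldots,Y_k$ of $m$ elements each, except that $Y_1$ may be smaller. Let $t_i\ge\rho$ be the largest weight in $Y_i$. Since $t_i\le w(Y_{i+1})/m$ for $i<k$,
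\begin{equation}
\label{eq:sumt}
\sum_i t_i\le\delta+w(A')/m\ .
\end{equation}
From the start of $F$, take consecutive, possibly empty intervals $X_1,\ldots,X_k$, where $X_i$ is as long as possible subject to $w(X_i)\le w(Y_i)-t_i$. The first $i$ intervals weigh less than the first $i$ groups, so some element of these groups lies beyond them. The element following these intervals therefore exists and weighs at most $t_i$. Hence
\begin{equation}
\label{eq:match}
w(Y_i)-2t_i<w(X_i)\le w(Y_i)-t_i\ .
\end{equation}
Write $X=X_1\cup\dots\cup X_k$, which is a prefix of $F$.

\emph{Case 1: $w(A)>c+\eta$.} Take $F=G'$ and $A'=A\setminus R$. If some $w(Y_i)>c$, then $a(A)\ge a(Y_i)>b$, because $Y_i$ is a test. Otherwise Claim \ref{cl:compare} and Eqn.~\ref{eq:match} give $a(X_i)<a(Y_i)$ for all $i$, so $a(A)\ge a(X)$. Since $w(A')>(1+8/m)c+12\delta$, Eqns.~\ref{eq:sumt} and \ref{eq:match} give
\[
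w(X)\ge(1-2/m)\,w(A')-2\delta>c\ .
\]
As $X$ is a test, $a(A)\ge a(X)>b$.

\emph{Case 2: $w(A)<c-\eta$.} Let $\sigma=4(\delta+c/m)$, so that $\eta=2\sigma+6\delta<c$. Let $P$ be the shortest prefix of $G'$ with $w(P)\ge\sigma$; then $w(P)<\sigma+\delta$. Take $F=G'\setminus P$ and $A'=A\cap F$.

Every element of $P$ weighs at most each $t_i$, and $4\sum_i t_i\le\sigma$ by Eqn.~\ref{eq:sumt}. So $P$ contains disjoint intervals $Z_i$ with $3t_i\le w(Z_i)\le4t_i$. By Eqn.~\ref{eq:match}, $w(X_i\cup Z_i)\ge w(Y_i)+t_i$. Claim \ref{cl:compare} then gives $a(Y_i)<a(X_i)+a(Z_i)$, and so
\[
a(A)\le a(R)+a(P)+a(A')\le a(R)+2a(P)+a(X)\ .
\]
Let $P'$ be the shortest interval that directly follows $R\cup P\cup X$ and weighs at least $w(P)+\delta$. It exists, and the prefix $R\cup P\cup X\cup P'$ weighs less than $c$, because
\[
w(R)+w(P)+w(X)+\bigl(w(P)+2\delta\bigr)\le w(A)+2\sigma+6\delta<c<W\ .
\]
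By Claim \ref{cl:compare}, $a(P)<a(P')$. Since prefixes are tests, $a(A)\le a(R\cup P\cup X\cup P')\le b$.
\end{proof}

Large weights are handled by enumeration. Random deletions then create the margin that Lemma \ref{lem:small} requires.

\begin{lemma}
\label{lem:thin}
Let $(w,c)$ be a strict rule on a set $E$ of at most $n$ elements, and let $0<p\le1$ with $pm\ge128$. There is a family of $n^{O(m)}$ tests with the following property. Suppose that $(a,b)$ agrees with $(w,c)$ on the tests, and that $S$ is light for at least one of the two rules. Delete each element of $S$ independently with probability $p$. Then the remaining set $S'$ is light for both rules with probability at least $1-e^{-pm/16}$.
\end{lemma}

\begin{proof}
Order $E$ by nondecreasing $w$, and let $G_e$ be the set of elements before $e$. We test all sets of at most $m$ elements. Further, for each $e$ and each $T\subseteq E\setminus G_e$ with $|T|\le m$, we apply Lemma \ref{lem:small} to the rule $(w,c-w(T))$ on $G_e$, with $\delta=w_e$. We test the union of $T$ with each of the resulting sets. Consequently $(a,b)$ and $(w,c)$ agree on $T\cup A$, for $A\subseteq G_e$, whenever
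\begin{equation}
\label{eq:margin}
|w(T\cup A)-c|>14w_e+8\,|c-w(T)|/m\ .
\end{equation}

If $|S|\le m$, then $S$ is light for both rules, and so is $S'$. Otherwise let $T$ consist of the last $m$ elements of $S$, and let $e$ be the first of them. Put $\delta=w_e$ and $U=S\setminus T\subseteq G_e$. The set $T$ is a test and is light for one rule, so $\bar c=c-w(T)>0$. Since $S$ is not heavy for both rules, Eqn.~\ref{eq:margin} shows that $w(U)\le(1+8/m)\bar c+14\delta$. Therefore
\begin{equation}
\label{eq:room}
(1-8/m)\,\bar c\ \ge\ (1-16/m)\,w(U)-14\delta\ .
\end{equation}

Let $T'=T\cap S'$ and $U'=U\cap S'$, and let $D=w(U\setminus U')+\frac\delta2|T\setminus T'|$. This is a sum of independent terms in $[0,\delta]$, with mean $p\,(w(U)+m\delta/2)$. By the Chernoff bound, except with probability $e^{-\Ex D/(8\delta)}\le e^{-pm/16}$,
\[
D\ge\tfrac12\,\Ex D>16\,w(U)/m+28\delta\ .
\]
In that case, using $m\ge16$ and Eqn.~\ref{eq:room},
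\begin{align*}
(1-8/m)(c-w(T'))&\ge(1-8/m)\,\bar c+\tfrac\delta2|T\setminus T'|\\
&\ge w(U')+D-16\,w(U)/m-14\delta\ >\ w(U')+14\delta\ .
\end{align*}
So $S'$ is light for $(w,c)$, and Eqn.~\ref{eq:margin} holds for $T'$ and $U'$. Thus $S'$ is light for $(a,b)$ too.
\end{proof}

It remains to find a hypothesis that passes its own tests against the real network.

\begin{proof}[Proof of Lemma \ref{lem:learn}]
Fix $v$, and view rules on $L\setminus\{v\}$ as points $(w,c)\in\mathbb{R}^n$. Consider the constraints $w_u\ge1$ for all $u$, $w(A)\le c-1$ for all truly light $A$, and $w(A)\ge c+1$ for all truly heavy $A$. A perturbed and scaled copy of the true rule satisfies them. As $\emptyset$ is light, they imply $c\ge1$, so the polyhedron they define has a vertex. By Cramer's rule, its coordinates are at most $n!$. Every point of the cube $C$ of side $1/n$ centered at this vertex has the same light sets as the true rule.

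Start with $K=[0,n!+1]^n\supseteq C$ and repeat the following. Take the centroid of $K$. Its weights are positive, so removing ties makes it a strict rule. Probe all its tests from Lemma \ref{lem:thin}. If the true rule agrees on all of them, output the hypothesis. Otherwise pick a test $A$ on which they differ. Intersect $K$ with $\{w(A)\le c\}$ if $A$ is truly light, and with $\{w(A)\ge c\}$ if it is truly heavy.

This halfspace contains $C$, and its interior does not contain the centroid. By Gr\"unbaum's theorem \cite{Gru}, a halfspace whose interior misses the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Since $C$ has volume $n^{-n}$, there are $O(n^2\log n)$ rounds. All links together use $n^{O(m)}$ probes, which defines $c_0$.

Finally, $pm\ge128$ and $e^{-pm/16}\le1/m\le p$. Suppose that $v\in S$ and $S\setminus\{v\}$ is light for the true or the learned rule. After thinning, $v$ remains with probability $1-p$. Independently, the rest is light for both rules with probability at least $1-p$, by Lemma \ref{lem:thin}. Averaging over $S\sim\pi$ gives both inequalities.
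\end{proof}

\subsection{Stability of the schedule}

Fix $\eps$ and $\lambda\in(1-\eps)\Lambda$. Let $m_\eps=O(\eps^{-1}\log(2/\eps))$ be the least integer $m\ge3000$ with $17\ln m/m\le\eps/16$. Call epoch $j$ \emph{late} if $H_j\ge n^{c_0m_\eps}$. In a late epoch, $p\le\eps/16$ and $3n\kappa\le\eps/4$.

Call an epoch \emph{accurate} if $\lambda_v+\kappa\le\hat\lambda_v\le\lambda_v+3\kappa$ for all $v$. The estimates of a late epoch use at least $H$ slots. By Hoeffding's inequality, it is accurate except with probability $2ne^{-2\sqrt H}$.

\begin{lemma}
\label{lem:rate}
In a late and accurate epoch, $\mu_v(\pi^p)\ge(1+\eps/2)(\lambda_v+\kappa)$ for all $v$.
\end{lemma}

\begin{proof}
Single links are feasible, so $(1/n,\ldots,1/n)\in\Lambda$. Adding $3\kappa$ to every coordinate of $\lambda$ thus gives a point of $(1-\eps+3n\kappa)\Lambda$. Hence some distribution $\phi$ on feasible sets has $\mu_v(\phi)\ge\hat\lambda_v/(1-3\eps/4)$ for all $v$. By Lemma \ref{lem:learn}, the candidate $\phi^p$ shows that $z\ge(1-p)^2/(1-3\eps/4)$ in line 5. Applying the lemma again,
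\[
\mu_v(\pi^p)\ge(1-p)^2z\hat\lambda_v\ge\frac{1-\eps/4}{1-3\eps/4}\,\hat\lambda_v\ge(1+\eps/2)(\lambda_v+\kappa)\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:main}]
Fix $v$. Let $A_t$ indicate an arrival at $v$ in slot $t$. Let $B_t$ indicate that $t$ is a data slot and that $v$ succeeds if the whole entry for $t$ in the controller's table transmits. For an interval $I$ of slots, put $D(I)=\sum_{t\in I}(A_t-B_t)$.

Consider a period of a late and accurate epoch, and condition on $\pi$. The variables $A_t$ and $B_t$ of this period are independent, and at most one of its slots is a control slot. We draw two conclusions.

First, call the period \emph{regular} if every interval $I$ in it has $D(I)\le-\kappa|I|+\kappa H/4$. By Lemma \ref{lem:rate}, $\Ex D(I)\le-\kappa|I|+1$. By Hoeffding's inequality, the period is regular except with probability $H^2e^{-(\kappa H/8)^2/(2H)}=H^2e^{-\sqrt H/128}$.

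Second, for a slot $t$ of the period, let $M(t)\ge0$ be the maximum of $D(I)$ over the intervals of the period that end at $t$, including the empty one. Write $\mu=\mu_v(\pi^p)$. Read backwards from $t$, the data slots form a random walk that steps up with probability $\lambda_v(1-\mu)$ and down with probability $\mu(1-\lambda_v)$. The ratio of these is at most $1/(1+\eps/2)$, so the walk reaches height $k$ with probability at most $(1+\eps/2)^{-k}$. The control slot adds at most $1$. Thus
\begin{equation}
\label{eq:walk}
\Ex\, M(t)\le2/\eps+1\ .
\end{equation}

Call a late epoch $i$ \emph{good} if it is accurate, its simulation does not fail, and all its periods are regular. By Lemma \ref{lem:distr} and the bounds above, it is good except with probability
\[
2ne^{-2\sqrt{H_i}}+2H_i^4e^{-H_i/3}+2^iH_i^2e^{-\sqrt{H_i}/128}\le2^{-3i}\ ,
\]
where we used $H_i\ge n^{3000}$ and $2^i<(16H_i)^{12}$.

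Let $T_0=2(16n^{c_0m_\eps})^{24}$, and let $t\ge T_0$ lie in epoch $j$. Then epoch $i_0=\lceil j/2\rceil$ is late. With probability at least $1-2^{-j}$, all of the epochs $i_0,\ldots,j$ are good. Assume that they are. A link with an empty queue stays silent, which can only help the others. So $Q_v(s)\le\max\{0,Q_v(s-1)+A_s-B_s\}$ throughout these epochs, and
\[
Q_v(t)\le\max\Bigl\{\,2^{i_0}+D([2^{i_0},t])\,,\ \max_{2^{i_0}\le s\le t+1}D([s,t])\Bigr\}\ .
\]

Let $t'$ be the last slot of the period before that of $t$. Every complete period contributes at most $-3\kappa H/4$ to $D$. In particular, epoch $j-1$ contributes at most $-\frac34\kappa_{j-1}2^{j-1}<-2^{i_0}$. So the first term in the maximum is at most $M(t)$.

Now consider $D([s,t])$. If $s$ lies in the period of $t'$ or later, it is at most $M(t')+M(t)$. Otherwise, the period containing $s$ contributes at most $\kappa H/4$. The next, complete period cancels this, since $\kappa H=H^{3/4}$ never decreases. Then $D([s,t])\le M(t)$.

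In all cases $Q_v(t)\le M(t')+M(t)$. If some epoch is not good, we use $Q_v(t)\le t<2^{j+1}$. By Eqn.~\ref{eq:walk},
\[
\Ex\, Q_v(t)\le2(2/\eps+1)+2^{j+1}2^{-j}\le8/\eps\ .\qedhere
\]
\end{proof}

\subsection{Distributed implementation}
\label{sec:distr}

We now remove the controller. All slots in this section are control slots.

\begin{proof}[Proof of Lemma \ref{lem:distr}]
The basic operation lets all links learn the OR of one bit per link. Initially, the links holding a $1$ are \emph{informed}. There are $H$ phases of $H^2+1$ slots each. Links that are informed at the start of a phase transmit in all its slots. Every other link senses the channel in the first slot, and transmits with probability $1/H$ in each of the other slots. It becomes informed at the end of the phase if it sensed a busy channel or had no successful transmission.

If some but not all links are informed, they alert another link, which becomes informed in that phase. So if the OR is $1$, all links are informed after $n-1\le H$ phases. If no link is informed, a given link transmits alone in each of the last $H^2$ slots with probability $\frac1H(1-\frac1H)^{n-1}\ge\frac1{3H}$. It becomes informed by mistake with probability at most $e^{-H/3}$. One OR thus errs with probability at most $nHe^{-H/3}\le H^2e^{-H/3}$.

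Each link now picks a random name of $H$ bits. The links list all names in use by a search of the binary tree of prefixes, asking for each child of an occupied prefix whether it is occupied. This takes at most $2nH$ ORs. Unless two names coincide, which has probability at most $n^22^{-H}$, all links then know $n$ and their own rank. From here on, an OR broadcasts one bit from any agreed link.

Every link carries out the deterministic steps of \alg{Prepare} itself, with the links numbered by rank. For a probe $(v,A)$, the links of $A\cup\{v\}$ transmit, and $v$ broadcasts the outcome. There are at most $H$ probes. For line 4, each link broadcasts its arrival count in $j\le H$ bits. For line 6, the first link draws the table and broadcasts its $nH$ bits.

In total there are at most $5nH\le H^2$ ORs, and the simulation takes at most $2H^5$ slots. Epoch $j-1$ has at least $2^{j/2}/4-1\ge H^6/4-1\ge2H^5$ control slots. The probability of failure is at most $H^4e^{-H/3}+n^22^{-H}\le2H^4e^{-H/3}$.
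\end{proof}

\section{Lower bounds and extensions}
\label{sec:lower}

We hide the largest feasible sets among many that look alike, as in the lower bounds for exact learning \cite{AABRS}. For part (b) we need a graph without small dominating sets. The random construction follows Alon \cite{Alon}.

\begin{lemma}
\label{lem:dom}
For all large $r$ there is a loopless digraph on $k=r^2$ vertices, with all in-degrees equal to $r$, that has the following property. If every vertex outside a set $D$ has an in-neighbor in $D$, then $|D|\ge k\ln r/(8r)$.
\end{lemma}

\begin{proof}
Let each vertex independently choose a uniformly random set of $r$ other vertices as its in-neighbors. Fix $D$ of size $d=\lfloor r\ln r/8\rfloor$. A vertex outside $D$ has no in-neighbor in $D$ with probability at least $(1-\frac d{k-r})^r\ge r^{-1/2}$. So $D$ dominates with probability at most $e^{-r^{3/2}/2}$. There are at most $k^d\le e^{r\ln^2r/4}$ such sets. With positive probability none of them dominates, and then no smaller set does.
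\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:lower}]
In both parts there are $k$ \emph{types} of $h$ links each, where $k$ depends only on $\eps$, and $n=kh$ with $h$ large. Independent uniform permutations of the links of each type split $L$ into $h$ hidden \emph{groups}, each with one link of every type. We set $N=0$ and $g_{vv}=\beta$, so $v$ succeeds when its interference is at most $1$.

Each link $v$ has a set of \emph{neighbors}, which does not depend on the permutations. Exactly $r$ of them lie in the group of $v$; these are its \emph{mates}. For some $0<\gamma\le1/r$, we set $g_{uv}=1/r$ if $u$ is a mate of $v$, and $g_{uv}=(1+\gamma)/r$ if $u$ is any other neighbor. The \emph{reference network} is the same, except that mates also have $g_{uv}=(1+\gamma)/r$.

For part (a), let $k=\lfloor1/(2\eps)\rfloor$, $r=k-1$ and $\gamma=\min\{1/r,2^\alpha-1\}$. All other links are neighbors of $v$. To realize these gains, give every link length $1$ and power $\beta$. Put both endpoints of $u$ at distance $(\beta/g_{uv})^{1/\alpha}$ from both endpoints of $v$. These distances are symmetric, at least $1$, and within a factor $2$ of one another, so they define a metric. A feasible set of the reference network has at most $k-1\le(1-2\eps)k$ links.

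For part (b), let $r=\lfloor\eps^{-1}\ln(1/\eps)/32\rfloor$ and $\gamma=1/r$, and let the types be the vertices of the digraph of Lemma \ref{lem:dom}. The neighbors of $v$ are the links whose type is an in-neighbor of the type of $v$. Distinct links of the same type have $g_{uv}=2$, and all remaining gains are $0$. A feasible set of the reference network has at most one link per type, and every type that it uses has an in-neighbor that it does not use. So it has at most $(1-\frac{\ln r}{8r})k\le(1-2\eps)k$ links.

In both parts every group is feasible in the real network. Hence the rates $\lambda_v=(1-\eps)/h$ lie in $(1-\eps)\Lambda$. Moreover, a transmission on $v$ has the same outcome in the real and the reference network, unless the transmitting neighbors of $v$ are exactly its mates.

Fix the arrivals and the random bits, and run the algorithm on the reference network for $t=\lfloor h^r/(2n)\rfloor$ slots. This run does not depend on the permutations. In a given slot, the transmitting neighbors of a given link are exactly its mates with probability at most $h^{-r}$. So with probability at least $1/2$ this never happens, and the run on the real network is identical.

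The reference network delivers at most $(1-2\eps)k$ packets per slot, while $(1-\eps)k$ arrive on average. The expected total backlog of the real network at time $t$ is therefore at least $\eps kt/2$. For some choice of the permutations and some link $v$, we get $\Ex\, Q_v(t)\ge\eps kt/(2n)\ge n^{r-3}$ once $h$ is large.
\end{proof}

Unrestricted computation is needed only for the bound on $T_0$. Between two control slots, \alg{Prepare}$(j)$ performs at most $f(n)\,j^{O(1)}H^2$ operations, for some function $f$, while these slots are at least $H^6$ apart. Links with limited speed can spread this work over the data slots, and give up an epoch when they fall behind. On connected networks they still obtain efficiency $1$ and $\Ex\, Q_v(t)\le8/\eps$, but only from a later time that depends on $n$ and $\eps$.

For metric networks with fixed $\alpha$, Thms.~\ref{th:main} and \ref{th:lower} leave a factor $\log(1/\eps)$ in the exponent. We do not know whether the exponent must grow with $1/\eps$ at all in the Euclidean plane.

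\end{document}
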